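Claude

*Autonomous unpublished manuscript*

**Summary.** Matching orders for power-law burst deletions; independent deletions remain open

**Question.** Under independent deletions, quasipolynomially many traces suffice at a fixed rate, and polynomially many at rate $n^{-\varepsilon}$. What happens when symbols are lost in long bursts, and can the bounds then be matched?

**Result.** For smooth power-law bursts of index $0<\alpha<2$, we locate the transition out of quasipolynomial complexity at $\alpha=1$. We also characterize the burst rates that allow polynomially many traces.

**Scope and remaining questions.** The burst law must be known and satisfy the complete monotonicity condition (1). Constants in the top exponents are not matched. Nothing is claimed about running time, and the gaps for independent deletions stay open.

# Thresholds for worst-case trace reconstruction under power-law burst deletions

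## Abstract

We prove upper and lower bounds of matching form for reconstructing an arbitrary length-$n$ string from traces with burst deletions. Bursts occur at a known rate $q$ and follow a known smooth power law of index $0<\alpha<2$, such as the Zipf law. For $\alpha\le1$ and fixed $q$, the number of traces needed is $\exp(\exp(\Theta(\sqrt{\log n})))$. For $1<\alpha<2$ and fixed $q$, its logarithm lies between two powers of $\log n$, both with exponent of order $1/(\alpha-1)$. Throughout $0<\alpha<2$, polynomially many traces suffice if and only if $q=O(n^{-\max(0,1-\alpha)-\varepsilon})$ for some $\varepsilon>0$. All bounds are information-theoretic.

## Bounds and comparison

Call a probability law $(p_g)_{g\ge1}$ a *smooth power law of index $\alpha$* if, for some finite measure $\nu$ on $[0,1)$,

$$g\,p_g=\int u^{g-1}\,\nu(du),\qquad \nu([1-s,1))\asymp s^\alpha\quad(0<s\le1).\tag{1}$$

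Then $p_g\asymp g^{-1-\alpha}$. The Zipf law $p_g=g^{-1-\alpha}/\zeta(1+\alpha)$ is the case where $\nu$ has density proportional to $(\log(1/u))^{\alpha-1}$. For $\alpha<1$ the Sibuya law, with generating function $1-(1-z)^\alpha$, is another example.

Let $0<q\le1$. A step $G$ equals $1$ with probability $1-q$ and is otherwise drawn from $(p_g)$. Let $S_1<S_2<\cdots$ be the partial sums of independent steps. A trace of $x\in\{0,1\}^n$ lists the symbols $x_{S_j}$ with $S_j\le n$, without their positions. Thus a step of size $g$ deletes $g-1$ consecutive symbols.

Write $T(n,q)$ for the least number of independent traces from which every $x$ can be recovered with probability at least $2/3$. The length, rate and law are known. Logarithms are natural, and $c,C>0$ denote constants depending only on the law $(p_g)$.

**Theorem 1.** *Fix a smooth power law of index $0<\alpha<2$.*

*(a) If $\alpha\le1$, then for each fixed $q$ and all sufficiently large $n$,*
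$$\exp\big(\exp(c\sqrt{\log n})\big)\le T(n,q)\le\exp\big(\exp(C\sqrt{\log n})\big).$$

*(b) If $1<\alpha<2$, put $X=1+\log n/(1+\log(1/q))$. For all $n\ge2$ and $0<q\le1$,*
$$\log T(n,q)\le C(\log n)\,X^{25/\log\alpha}.$$
*If also $X\ge C$, then*
$$\log T(n,q)\ge c(\log n)\,X^{\log(2/\alpha)/\log\alpha}.$$

*(c) For any sequence $q(n)$, the quantity $T(n,q(n))$ is bounded by a polynomial in $n$ if and only if $q(n)=O(n^{-\max(0,1-\alpha)-\varepsilon})$ for some $\varepsilon>0$.*

With steps capped at $n$, the expected number of symbols deleted per step has order $qn^{\max(0,1-\alpha)}$, up to a logarithm when $\alpha=1$. Part (c) therefore says that polynomial reconstruction is possible exactly when this loss is polynomially small. In (b), a fixed small $q$ deletes only a small fraction of the string. Even so, the necessary power of $\log n$ is at least $\log2/\log\alpha$, which is unbounded as $\alpha\downarrow1$.

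For independent deletions with probability $q$, Burudgunte, Valiant and Wang [1] proved the first quasipolynomial bound. The latest-anchor paper [2] improved it and obtained polynomial samples for $q\le n^{-\varepsilon}$. The lower bound $n^{c\log(q^3\log n)}$ of [3] is superpolynomial when $q^3\log n\to\infty$. These results leave the polynomial threshold between $n^{-\varepsilon}$ and $(\log n)^{-1/3}$. For the burst channels above, Theorem 1 closes the corresponding gap. The channel theorems of [4] assume independent action on symbols and light tails, so they do not apply here. We know of no earlier worst-case bounds for these burst channels.

The upper bound builds on [2]. From it we take latest-anchor arrays, a phase test with at most four factors, the merging of copies of a probe, and the postponement of interpolation to the last stage. Testing phases by Fourier products is due to [1], and the generating-function approach goes back to [5, 6]. Two changes are needed here. We leave the ratio of successive scales free and pay for it only once, which produces the exponent $\sqrt{\log n}$. Also, exponential weights on trace gaps no longer give exponential weights on source gaps, so we recover the latter by a contour inversion.

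The lower bound adapts the recursive substitution of Dudík and Schulman [7] for $k$-decks. It uses sets with equal power sums, obtained by the usual counting argument (see [8]). The input specific to bursts is that a whole period of any periodic word can be hidden inside one burst. We amplify this estimate by taking powers, as in quantitative zero–two laws [9].

## Gap probes with a free scale ratio

A trace is the whole string with probability at least $p_1^n$, so we may assume $n$ large. Let $\|y\|$ be the distance from $y$ to $2\pi\mathbb Z$, and put

$$\omega(y)=\min(\|y\|,\;q\|y\|^\alpha).$$

This function is $2$-Lipschitz. For $M\ge1$, the inequality $\|y'\|\le M\|y\|$ implies $\omega(y')\le M^2\omega(y)$. Say that $\lambda\in\mathbb C$ has *width at most $W$* if $\Re\lambda\ge0$ and $\omega(\Im\lambda)\le W\,\Re\lambda$. A sum of $M$ such numbers has width at most $M^2W$.

For a parameter $K\ge1$, define

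$$a_0=1,\qquad a_{j+1}=\max(1/n,\;\omega(a_j)/K).$$

Suppose the sequence first reaches $1/n$ at index $J$. With $\Lambda=10^9$ we will prove

$$\log T(n,q)\le C\,K\,(49\Lambda)^J\log n.\tag{2}$$

The three upper bounds follow from different choices of $K$.

- For (a), take $K=\exp(\sqrt{\log n})$. Since $\omega(a)\le a$, we have $J\le\lceil\sqrt{\log n}\rceil$.
- For (b), take $K=e$. Then $a_1=\max(1/n,q/e)$ and $a_{j+1}\le\max(1/n,a_j^\alpha)$. Hence $J\le2+\log X/\log\alpha$. Note that $\log(49\Lambda)<25$.
- For (c), take $K=1$. If $q\le n^{-\max(0,1-\alpha)-\varepsilon}$, then $\omega(a)\le n^{-\varepsilon}a$ for $1/n\le a\le1$. Hence $J\le\lceil1/\varepsilon\rceil$.

Fix distinct strings $x,\tilde x$ whose first mismatch is at $d$. A *probe* of order $k$ consists of predicates $\chi_1,\dots,\chi_k:\{0,1\}\to\{0,1\}$ and edge parameters $\lambda_2,\dots,\lambda_k$ with nonnegative real parts. Its array on $x$ is

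$$s(m)=\sum_{\substack{1\le i_1<\cdots<i_k\le n\\ i_k=d+m}}\ \prod_{e=1}^k\chi_e(x_{i_e})\prod_{e=2}^k e^{-\lambda_e(i_e-i_{e-1})}.$$

Define $\tilde s$ from $\tilde x$ in the same way, and put

$$H(\lambda)=\sum_m\big(s(m)-\tilde s(m)\big)e^{-\lambda m}.$$

Both arrays have $\ell^1$ norm at most $n^k$, and they agree for $m<0$. Thus $|H|\le2n^k$ on $\Re\lambda\ge0$.

Put $B_j=100\Lambda^j\log n$ and $W_j=256\cdot49^jK$. The claim at stage $j\le J$ is that some probe has the following properties.

- Its order is at most $4^j$.
- Every edge parameter has real part at least $a_j$ and width at most $W_j$.
- For some real $\theta$ with $|\theta|\le61a_j$, we have $|H(a_j+i\theta)|\ge e^{-B_j}$.

At stage $0$ use one slot with $\chi_1(b)=b$. Then $|H(1)|\ge1-1/(e-1)>0.4$, as required.

## Windowed phase step

Assume stage $j<J$. Write $a=a_j$, $t=a_{j+1}$ and $B=B_j$, so that $1/n\le t\le a\le1$ and $n^k\le e^{B/100}$. Set

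$$\delta=e^{-10^6B},\qquad b=6\cdot10^6B,\qquad w(m)=\Pr(|m+Z|\le4b/t),$$

where $Z$ is a centered Gaussian of variance $b/t^2$. For $0\le m\le2b/t$ we have $1-w(m)\le2e^{-2b}$. For larger $m$ we have $e^{-am}\le e^{-2b}$.

Replace both arrays by their real parts, or both by their imaginary parts, so that $|H(a+i\theta)|$ keeps at least half its size. Then multiply by $w$. This gives real arrays $f,\tilde f$, equal for $m<0$, with

$$\Big|\sum_m(f(m)-\tilde f(m))e^{-(a+i\theta)m}\Big|\ge e^{-B}/4.\tag{3}$$

Let $F(\xi)=\sum_mf(m)e^{-i\xi m}$, and define $\tilde F$ likewise. We claim that there are $2\le r\le4$ frequencies $\xi_1,\dots,\xi_r\in[-a,a]$ such that

$$\Big|\sum_l\xi_l\Big|\le t,\qquad \Big|\prod_lF(\xi_l)-\prod_l\tilde F(\xi_l)\Big|>\delta^6=e^{-b}.\tag{4}$$

The transform in (3) is bounded by $e^B$ in the right half-plane. By the Poisson inequality, the average of $\log(e^B/|F-\tilde F|)$ against harmonic measure from $a+i\theta$ is at most $3B$. This integrand is nonnegative, and the harmonic density on $[-a,a]$ is at least $1/(13000a)$. Consequently the symmetric set

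$$\mathcal E=\{\xi\in[-a,a]:|F(\xi)-\tilde F(\xi)|\ge\delta\}$$

omits at most $0.1a$ of $[-a,a]$.

Suppose (4) fails for all choices. The pairs $(\xi,-\xi)$ give $\big||F|^2-|\tilde F|^2\big|\le\delta^6$, so both moduli are at least $\delta/4$ on $\mathcal E$. Put $R=F/\tilde F$ there, and $\epsilon=256\delta^2$. Then $R(-\xi)=\overline{R(\xi)}$. For any two, three or four frequencies in $\mathcal E$ whose sum is at most $t$ in modulus, the product of their $R$-values is within $\epsilon$ of $1$.

For each $\sigma\in[0,a]$ choose $\xi_\sigma\in\mathcal E$ with $\xi_\sigma+\sigma\in\mathcal E$. This is possible because the available interval has length at least $a$. Put $Q(\sigma)=R(\xi_\sigma+\sigma)R(-\xi_\sigma)$. The pair test gives $|Q(0)-1|\le\epsilon$. The quadruple test gives

$$|Q(\sigma)\overline{Q(\sigma')}-1|\le\epsilon\qquad(|\sigma-\sigma'|\le t).$$

Comparing this with the case $\sigma=\sigma'$ shows that $|Q(\sigma)-Q(\sigma')|\le3\epsilon$. At most $n$ such steps cover $[0,a]$, so $|Q(\sigma)-1|\le4n\epsilon$ throughout.

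Now take $\sigma\in\mathcal E\cap[0,a]$. The triple test gives $|Q(\sigma)R(-\sigma)-1|\le\epsilon$, whence $|R(\sigma)-1|\le9n\epsilon$. Thus $|F(\sigma)-\tilde F(\sigma)|\le9n^{k+1}\epsilon<\delta$, contradicting $\sigma\in\mathcal E$. This proves (4).

## Shuffle and window transfer

The conjugate of a probe array is the array of the probe with conjugated edge parameters. So each product in (4) is a combination of at most $16$ sums over $r$ tuples of positions, with coefficients of modulus at most $1$.

Split each sum according to the relative order of all its positions, including ties. A class is specified by listing, from left to right, the set of copies that use each distinct position. Altogether there are at most $16^{4k+1}\le e^B$ classes, and they are the same for both strings. Some class therefore has discrepancy at least $e^{-2b}$. Fix it.

Let $m_l$ be the offset from $d$ of the last position of copy $l$. Relabel so that $m_r$ is the largest. Put $c_r=rt$, and $c_l=-t$ for $l<r$. Fourier inversion gives

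$$w(m)=\int_{\mathbb R}e^{-(c_l+i\eta)m}\,\mu_l(d\eta).$$

The window is an interval indicator convolved with a Gaussian, and $|c_l|\le4t$. Hence the density of $\mu_l$ has modulus at most

$$\frac{8b}{2\pi t}\exp\Big(24b-\frac{b\eta^2}{2t^2}\Big).$$

Its total variation is at most $e^{25b}$, of which at most $e^{-87b}$ lies in $|\eta|>15t$.

For fixed $\eta_1,\dots,\eta_r$, write $\gamma_l=c_l+i(\eta_l+\xi_l)$. The weight on the last positions is

$$\prod_le^{-\gamma_lm_l}=e^{-(\sum_l\gamma_l)m_r}\prod_{l<r}e^{\gamma_l(m_r-m_l)}.\tag{5}$$

Merge the positions into one increasing tuple, multiplying predicates at ties. Every old gap, and every difference $m_r-m_l$, is a sum of consecutive gaps of the merged tuple. Distribute the exponential factors over those gaps.

The result is a probe of order at most $4k$. Each of its edge parameters is a sum of at most four old parameters, possibly conjugated, and at most three terms $-\gamma_l$ with $l<r$. No such sum is empty. Indeed, the left endpoint of an edge belongs to some copy. Either that copy has a later position and supplies an old edge, or it ends there and supplies a term $-\gamma_l$. All new parameters thus have real part at least $t$.

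By (5), the discrepancy of the class is the integral of $H'(\sum_l\gamma_l)$ against $\prod_l\mu_l$, where $H'$ is the difference transform of the merged probe. Here $\Re\sum_l\gamma_l=t$, so $|H'|\le2n^{4k}$. The region where some $|\eta_l|>15t$ contributes at most $8n^{4k}e^{-12b}$. The product measure has total variation at most $e^{100b}$. Hence some choice with all $|\eta_l|\le15t$ gives

$$\Big|H'\Big(\sum_l\gamma_l\Big)\Big|\ge e^{-103b}\ge e^{-B_{j+1}}.$$

For this choice $|\Im\sum_l\gamma_l|\le61t$. Each term $-\gamma_l$ with $l<r$ has real part $t$ and imaginary part at most $16a$ in modulus. Since $\omega(a)\le Kt$, its width is at most $256K$. Each merged edge consequently has width at most $49W_j$. This establishes stage $j+1$.

## Interpolation at the last stage

Fix the predicates of the stage-$J$ probe. For an increasing tuple $\mathbf i$ in $\{1,\dots,n\}$, put $i_0=0$, $g_e=i_e-i_{e-1}$ and

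$$\chi(\mathbf i)=\prod_e\chi_e(x_{i_e})-\prod_e\chi_e(\tilde x_{i_e}).$$

Define

$$\Phi(\lambda_1,\dots,\lambda_k)=\sum_{\mathbf i}\chi(\mathbf i)\prod_{e=1}^ke^{-\lambda_eg_e}.$$

Use $\lambda_1=1/n+i\theta$, and add this number to every edge parameter of the probe. Then $\Phi=e^{-\lambda_1d}H(\lambda_1)$, so $|\Phi|\ge e^{-B_J-1}$. All $k$ parameters have real part at least $1/n$ and width at most $W=4W_J$.

We now reduce every width to a constant at once. The function

$$s\mapsto\Phi\big((s\,\Re\lambda_e+i\,\Im\lambda_e)_e\big)$$

is bounded by $2n^k$ on $\Re s>0$. The map $z=(s-W)/(s+W)$ sends this half-plane to the unit disk, and sends $s=1$ to a point with $1/2<|z|\le e^{-2/W}$. Hadamard's three-circles theorem gives a point with $|z|\le1/2$ at which the function has modulus at least $e^{-2WB_J}$.

At that point $\Re s\ge W/3$ and $|s|\le3W$. The new imaginary part of parameter $e$ therefore has $\omega$-value at most $12W\Re\lambda_e$, while its new real part is at least $W\Re\lambda_e/3$. After renaming the parameters, we have

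$$|\Phi(\lambda_1,\dots,\lambda_k)|\ge e^{-2WB_J},\qquad\Re\lambda_e\ge1/n,\qquad\omega(\Im\lambda_e)\le36\,\Re\lambda_e.\tag{6}$$

## Geometry of the step generating function

Put $\varphi(z)=\mathbb Ez^G$. By (1),

$$\varphi'(z)=1-q+q\int\frac{\nu(du)}{1-uz},\qquad\frac{\varphi(z)}z=\int_0^1\varphi'(rz)\,dr.\tag{7}$$

Each of these has the form $\int\mathfrak m(du)/(1-uz)$, for a positive measure $\mathfrak m$ on $[0,1)$ of mass $\Pr(G=1)\ge p_1$. They continue analytically off $[1,\infty)$, and have real part at least $p_1/2$ in the unit disk $\mathbb D$. In particular $\varphi$ is injective on $\mathbb D$, since $\Re\varphi'>0$ on a convex domain.

For $0<y\le\pi$ define

$$I(y)=\begin{cases}y^{\alpha-1},&\alpha<1,\\ \log(4/y),&\alpha=1,\\ 1,&\alpha>1,\end{cases}\qquad D(y)=1+qI(y),$$

and extend these functions evenly. At $z=e^{iy}$ with $0<y\le\pi$, the kernel $1/(1-uz)$ lies in the first quadrant. Its modulus is comparable to $1/(1-u+y)$. Its real part is at least $1/2$, and at least $c/(1-u)$ when $1-u\ge y$. Summing (1) over geometric ranges of $1-u$ gives

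$$\Re\varphi'(e^{iy})\asymp|\varphi'(e^{iy})|\asymp D(y).$$

Also $p_1/2\le\Re(\varphi/z)\le|\varphi/z|\le1$. So the arguments of both $\varphi'$ and $\varphi/z$ lie in $[0,\pi/2-c]$.

Set $\psi(\lambda)=\lambda+\log(\varphi(e^\lambda)/e^\lambda)$. Then $\psi'=z\varphi'/\varphi$ at $z=e^\lambda$, and

$$|\arg\psi'(iy)|\le\pi/2-c,\qquad|\psi'(iy)|\asymp D(y)\qquad(0<|y|\le\pi).\tag{8}$$

If $|\lambda-iy|\le c|y|$, replacing $iy$ by $\lambda$ multiplies every kernel $1/(1-ue^{iy})$ by $1+O(|\lambda-iy|/|y|)$. The unperturbed kernels lie in one quadrant, so the same relative estimate holds for their integrals. Thus $\varphi(e^\lambda)\ne0$ there, and

$$\psi'(\lambda)=\psi'(iy)\big(1+O(|\lambda-iy|/|y|)\big).\tag{9}$$

By (8), the curve $\psi(i\mathbb R)$ is a graph $\Re v=-h(\Im v)$, where $h$ is periodic and $C$-Lipschitz. Put

$$N(v)=\Re v+h(\Im v).$$

The exponential of this curve is a star-shaped Jordan curve bounding $\varphi(\mathbb D)$. Hence $e^v\notin\varphi(\mathbb D)$ whenever $N(v)\ge0$.

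We next check that moving outward from the circle increases $N$. Consider $\psi(\sigma+iy)$ for $0\le\sigma\le c_1|y|$, with $c_1$ small. By (8) and (9), the point of the graph at the same height is $\psi(iy')$ with $|y'-y|\le C\sigma$. Let $\beta=\arg\psi'(\sigma+iy)$ and $\beta'=\arg\psi'(iy')$. The slope of $h$ at that height is $\tan\beta'$, and $|\beta-\beta'|\le\pi/3$ if $c_1$ is small enough. Therefore

$$\frac{d}{d\sigma}N(\psi(\sigma+iy))=|\psi'(\sigma+iy)|\,\frac{\cos(\beta-\beta')}{\cos\beta'}\ge cD(y).\tag{10}$$

The real part of $\psi$ also increases along this segment.

Finally, $\alpha<2$ gives

$$1-|\varphi(e^{iy})|\le\mathbb E\big[1-\cos(y(G-1))\big]\le Cq|y|^\alpha\le C\omega(y)D(y).$$

Since $|\varphi|\ge p_1/2$ on the circle, the same bound holds for $-\Re\psi(iy)$, with a larger $C$.

Choose $\sigma(y)=c_2\omega(y)$ with $c_2=\min(c_1,1/72)$, and put $v(y)=\psi(\sigma(y)+iy)$. By (10) and the last estimate, there are numbers $\varrho(y)\asymp\omega(y)D(y)$ such that

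$$N(v(y))\ge\varrho(y)>0,\qquad\Re v(y)\ge-C\varrho(y)\qquad(0<|y|\le\pi).\tag{11}$$

All constants in this section are independent of $q$ and $n$.

## Contour transfer to traces

For $v\in\mathbb C$ and $g\ge1$, define the finite sum

$$\rho_v(g)=\sum_{j\ge1}e^{-jv}\Pr(S_j=g)=[z^g]\,\frac{\varphi(z)}{e^v-\varphi(z)}.$$

Put

$$\Psi(v_1,\dots,v_k)=\sum_{\mathbf i}\chi(\mathbf i)\prod_e\rho_{v_e}(g_e).$$

Let $\Delta$ be the total variation distance between a trace of $x$ and a trace of $\tilde x$. We need two bounds on $\Psi$.

First suppose all $\Re v_e\ge0$. On a trace $Y$, consider the statistic

$$\sum_{0=j_0<j_1<\cdots<j_k\le|Y|}\ \prod_e\chi_e(Y_{j_e})\,e^{-v_e(j_e-j_{e-1})}.$$

Its modulus is at most $n^k$. By independence of the steps, its expectations under the two strings differ by exactly $\Psi$. Thus

$$|\Psi|\le2n^k\Delta\qquad\text{if all }\Re v_e\ge0.\tag{12}$$

Next suppose $N(v)\ge0$. Since $\varphi$ is injective with $|\varphi'|\ge p_1/2$, Koebe's one-quarter theorem gives $|e^v-\varphi(z)|\ge c/n$ on $|z|=e^{-1/n}$. Cauchy's estimate then gives $|\rho_v(g)|\le Cn$ for $g\le n$. Hence

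$$|\Psi|\le M_1:=2(Cn^2)^k\qquad\text{if all }N(v_e)\ge0.\tag{13}$$

We now express $\Phi$ through $\Psi$. For a parameter $\lambda$ from (6), put $\kappa(z)=e^{-\lambda}z/(1-e^{-\lambda}z)$. On a small circle about $0$, and for still smaller $\xi$, the residue theorem gives

$$\kappa(\xi)=\frac1{2\pi i}\oint\frac{\kappa(z)\varphi'(z)}{\varphi(z)-\varphi(\xi)}\,dz.$$

Taking the coefficient of $\xi^g$ yields

$$e^{-\lambda g}=\frac1{2\pi i}\oint\kappa(z)\,\frac{\varphi'(z)}{\varphi(z)}\,\rho_{\log\varphi(z)}(g)\,dz.\tag{14}$$

The last factor is a polynomial in $1/\varphi(z)$, so no branch choice is involved.

Deform the circle to the contour $z=e^{\sigma(y)+iy}$, $|y|\le\pi$. No zero of $\varphi$ is crossed. The singular point $z=1$ is harmless, since an arc of radius $r$ about it contributes $O(rI(r))\to0$ for fixed $g$ and $\lambda$.

The pole $e^\lambda$ of $\kappa$ also remains outside. Indeed (6) gives

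$$\Re\lambda-\sigma(\Im\lambda)\ge\Re\lambda/2\ge1/(2n).$$

As $\sigma$ is $1$-Lipschitz, this also shows that $|\kappa|\le Cn$ on the contour. By (8) and (9), the integral of $|\varphi'/\varphi|$ along the contour is at most $C$.

So (14) represents each exponential kernel as an integral of kernels $\rho_{v(y)}$, against a measure of total variation at most $Cn$. Apply this to all $k$ edges in (6). We obtain nonzero $y_1,\dots,y_k$ with

$$|\Psi(v(y_1),\dots,v(y_k))|\ge(Cn)^{-k}e^{-2WB_J}.\tag{15}$$

Consider the entire function

$$P(s)=\Psi\big((v(y_e)+s\varrho(y_e))_e\big).$$

By (11) and the Lipschitz bound on $h$,

$$N(v(y)+s\varrho(y))\ge\varrho(y)\,(1+\Re s-C|\Im s|).$$

Thus (13) gives $|P|\le M_1$ on a fixed sector containing $0$ in its interior. On the half-plane $\Re s\ge C$, (11) and (12) give $|P|\le M_1\Delta$.

Choose a fixed closed disk inside both regions. The two-constants theorem in the sector minus that disk gives $|P(0)|\le M_1\Delta^c$. Together with (15) and $k\log n\le B_J$, this proves

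$$\Delta\ge\exp(-CWB_J).\tag{16}$$

Let $\Delta_0$ be the right side of (16). For each pair of candidates, choose an event whose probabilities under them differ by at least $\Delta_0$. Decide between the two candidates by comparing its empirical frequency with the midpoint of those probabilities.

With $\lceil8n/\Delta_0^2\rceil$ traces, Hoeffding's inequality bounds the error of each comparison involving the true string by $e^{-4n}$. With probability at least $2/3$, the true string therefore beats every rival. Since $WB_J\le CK(49\Lambda)^J\log n$, this proves (2) and all the upper bounds.

## Hiding a period inside a burst

For the lower bounds we represent the channel as a chain that reads one symbol at a time. By (7), $\Pr(G=g)=\int u^{g-1}\mathfrak m(du)$, where $\mathfrak m$ is $(1-q)\delta_0$ plus $q$ times the image of $\nu(du)\,dr$ under $(u,r)\mapsto ru$. This image gives $[1-s,1)$ mass comparable to $s^{1+\alpha}$.

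Put $\tau=1-u$ and $\mu(d\tau)=\mathfrak m(du)/\tau$. Then

$$\Pr(G=g)=\int\tau(1-\tau)^{g-1}\mu(d\tau),$$

and summing over $g$ shows that $\mu$ is a probability measure. The mass estimate above gives

$$\mu((0,s])\ge cqs^\alpha,\qquad\int_{\tau>s}\frac{\mu(d\tau)}\tau\le C(1+qI(s))\qquad(0<s\le1).\tag{17}$$

The chain has a current value $\tau$, initially drawn from $\mu$. With probability $1-\tau$ it deletes the next symbol and keeps $\tau$. Otherwise it outputs the symbol and draws a fresh value from $\mu$. Its output is exactly a trace.

For a word $U$, let $A_U$ be the Markov operator on pairs (current value, output so far) obtained by reading $U$. Operators act on signed measures from the right, with the total variation norm. Thus $A_{UV}=A_UA_V$ and $\|A_U\|=1$.

From any initial value, the expected number of symbols read before $\tau\le s$ is at most

$$\frac1s+\frac{1}{\mu((0,s])}\int_{\tau>s}\frac{\mu(d\tau)}\tau\;\le\;M(s):=C\Big(\frac{\log(4/s)}s+\frac1{qs^\alpha}\Big).$$

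The first term accounts for the initial value. The second accounts for the fresh draws preceding the first one in $(0,s]$.

We claim that for every word $U$ of length $L$ and every $0<\eta\le1$, there is an integer $N\ge1$ with

$$\|A_U^N(A_U-\mathrm{Id})\|\le\eta,\qquad NL\le L+\frac4\eta\,M\Big(\frac\eta{4L}\Big).\tag{18}$$

Put $s=\eta/(4L)$, and take the least $N$ with $NL\ge4M(s)/\eta$. Run the chains on $U^N$ and $U^{N+1}$ together until $\tau\le s$. By Markov's inequality, this happens within $NL$ symbols except with probability $\eta/4$.

At that moment let the longer chain read $L$ further symbols. It deletes all of them except with probability at most $Ls=\eta/4$. In that event the two chains have the same value, the same output and the same remaining input, so they can finish together. The coupling fails with probability at most $\eta/2$, which proves (18).

## Recursive pairs

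Suppose $U\ne V$ have the same length $L$ and $\|A_U-A_V\|\le e^{-b}$, with $b$ above a large absolute constant. We construct distinct words $U',V'$ of a common length $L'$ such that

$$\|A_{U'}-A_{V'}\|\le e^{-(2b-7\log b)},\qquad L'\le Cb^{17}\big(L\log(2L)+L^\alpha/q\big).\tag{19}$$

Put $k=\lceil b\rceil$ and $m=k^3$. The power sums of orders $0,\dots,k-1$ of a subset of $\{0,\dots,m-1\}$ take at most $(2m)^{k^2}<2^m$ joint values. So two distinct subsets $E,E'$ have the same sums, and

$$\sum_{i\in E}z^i-\sum_{i\in E'}z^i=(z-1)^kQ(z).$$

Division by $z-1$ takes partial sums of coefficients. Hence the coefficients of $Q$ have total modulus at most $m^{k+1}$.

Take $N$ from (18) with $\eta=k^{-5}$. Form $U'$ from $m$ consecutive blocks, using $V$ at the indices in $E$ and $U$ elsewhere, and pad both sides with $U^{kN}$. Form $V'$ in the same way from $E'$. These words are distinct. Their length is $(2kN+m)L$, which satisfies (19) by (18).

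Write $A=A_U$ and $Y=A_V-A_U$. Telescoping twice expands the operator of the middle part of $U'$ as

$$A^m+\sum_{i\in E}A^iYA^{m-1-i}+\mathcal R,\qquad\|\mathcal R\|\le\tfrac12m^2e^{-2b}.$$

The remainder bound holds because every other factor in its terms is a Markov operator. The same expansion applies to $V'$.

Let $\mathsf L$ and $\mathsf R$ denote left and right multiplication by $A$. These are commuting contractions, and (18) gives

$$\|\mathsf L^N\mathsf R^N(\mathsf L-\mathsf R)\|\le2\eta.$$

After padding, the difference of the two first-order sums is

$$\big(\mathsf L^N\mathsf R^N(\mathsf L-\mathsf R)\big)^k\,Q^\ast(\mathsf L,\mathsf R)\,Y,$$

where $Q^\ast$ is the homogenization of $Q$ to degree $m-1-k$. Its norm is at most

$$(2\eta)^km^{k+1}e^{-b}\le k^{-k}e^{-b}\le e^{-2b}.$$

The total distance is therefore at most $(k^6+1)e^{-2b}$, proving (19).

To start the recursion at a prescribed large $b_0$, apply (18) to the one-letter word $0$ with $\eta=e^{-b_0}/2$. The words $0^N10^{N+1}$ and $0^{N+1}10^N$ have operator distance at most $e^{-b_0}$. Their length satisfies

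$$L_0\le Cb_0e^{2b_0}+Cq^{-1}e^{(1+\alpha)b_0}.\tag{20}$$

Iterate (19) with $b_{j+1}=2b_j-7\log b_j$. For large $b_0$,

$$2^{j-1}b_0\le b_j\le2^jb_0,$$

because the total decrease of $b_j/2^j$ is at most $7\log b_0+7$.

Whenever $L_j\le n$, append zeros to obtain two distinct strings of length $n$. Their trace laws are within $e^{-b_j}/2$ in total variation. Recovering both with probability $2/3$ requires total variation at least $1/3$ between the sample laws. Hence

$$T(n,q)\ge\tfrac23e^{b_j}\qquad\text{whenever }L_j\le n.\tag{21}$$

It remains to count the steps that fit in length $n$. Put $\ell=1+\log(1/q)$. For (a) and (b), let $b_0$ be a large absolute multiple of $\ell$. Then $\log L_0\le C\ell$.

If $\alpha\le1$, (19) gives

$$\log L_{j+1}\le\log L_j+\log\log(2L_j)+C(\ell+j),$$

so $\log L_j\le C(\ell+j)^2$ by induction. For fixed $q$ and large $n$, at least $c\sqrt{\log n}$ steps fit. Now (21) proves the lower bound in (a).

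If $1<\alpha<2$, (19) gives $\log L_{j+1}\le\alpha\log L_j+C(\ell+j)$, and so $\log L_j\le C\alpha^j\ell$. When $X$ exceeds a constant, we can choose $j$ with $L_j\le n$ and $\alpha^j\ge cX$. Since $\ell X\ge\log n$,

$$b_j\ge c\,\ell\,X^{\log2/\log\alpha}\ge c(\log n)\,X^{\log(2/\alpha)/\log\alpha}.$$

This proves the lower bound in (b).

Finally, suppose the condition on $q(n)$ in (c) fails. Along a subsequence we then have $q\ge n^{-\max(0,1-\alpha)-o(1)}$. If $\alpha>1$, then $X\to\infty$ on this subsequence, and (b) excludes a polynomial bound.

If $\alpha\le1$, take $b_0=(\alpha/4)\log n$. By (20), $L_0\le n^{1-\alpha/4}$ for large $n$ in the subsequence. For any fixed $j$ and $\gamma>0$, the bound $L_j\le n^{1-\gamma}$ and (19) imply

$$L_{j+1}\le n^{o(1)}\big(n^{1-\gamma}+n^{\alpha(1-\gamma)+1-\alpha}\big)\le n^{1-\alpha\gamma/2}.$$

Every fixed number of steps therefore fits eventually. By (21), $T(n,q)\ge\frac23n^{2^j\alpha/8}$ for every fixed $j$ and all sufficiently large $n$ in the subsequence. This completes the proof of Theorem 1. ∎

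## Extension to general symbols

Theorem 1 also holds for any alphabet with at least two symbols, provided retained symbols are observed exactly. The lower bounds follow by restricting to two symbols.

For the upper bounds, position $i$ is retained with probability at least $\max((1-q)^n,qp_i)\ge cn^{-4}$. Thus $O(n^5)$ preliminary traces reveal every symbol of the string with probability at least $0.99$, leaving at most $n^n$ candidates.

For each pair of candidates, start the induction with the indicator of the symbol $x_d$ as its predicate. The proof of (16) is unchanged. Using $O(n\log n/\Delta_0^2)$ fresh traces for the comparisons handles the larger union bound and preserves all the stated estimates.
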